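# Causal Representation Learning with Stationary Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion models a causal system with feedback through its steady states under interventions. The known identifiability results for such steady-state data require the variables of the system to be measured directly. We show that the variables themselves can be recovered from steady states seen through an unknown nonlinear map. The latent drift may be any stable linear field plus a bounded smooth nonlinearity, and the noise covariance and the interventions are also unknown. For every such model in dimension $d$, almost every choice of $O(d^2)$ shift interventions, however small, determines the latent state up to an affine map. Under an explicit condition on the circulation of the drift, the same data determine the drift, the noise and the interventions up to the unit of time. With $d$ further single-node shifts of unknown target, they determine the causal graph, cycles included. The main estimate shows that the shifted steady states behave like an exponential family at infinity, although they have no closed form. We complement these results with examples in which identification is impossible.

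## 1 Introduction

Consider a latent system that evolves as a diffusion and is measured through a nonlinear map,

$$dZ_t=\big(b(Z_t)+c\big)\,dt+\sqrt{2a}\,dB_t,\qquad X=g(Z).\tag{1.1}$$

The drift $b:\mathbb R^d\to\mathbb R^d$ describes how the variables regulate one another, and the vector $c$ is a *shift intervention*. We observe the stationary law of $X$ in finitely many environments, each with its own shift. We see no trajectories, and we know none of $b$, $a$, $g$ or the shifts. Single-cell perturbation screens are a motivating example. Sequencing destroys the cell, regulation contains feedback loops, and the effect of a drug on the underlying programs is not known in advance.

Lorch et al. [14] proposed stationary diffusions as causal models and left open how far interventional steady states identify them. Subsequent work has addressed this question for directly measured variables [16, 25]. Causal representation learning allows an unknown $g$, but its guarantees for general $g$ rest on an explicit form for the latent densities, such as a factorization over an acyclic graph or an exponential family [3, 13, 20, 21]. The steady states of a nonlinear, non-reversible diffusion have neither form.

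In this paper, we prove that the latent model (1.1) is identifiable. Our contributions are the following.

- For every drift that is a stable linear field plus a bounded nonlinearity, almost every choice of $(3d-1)(d+2)/2$ shifts identifies the latent state up to an affine map. The shifts are unknown and may be arbitrarily small, and the noise level is arbitrary.
- If the circulation of the drift does not split additively over two complementary subspaces, the same data identify the drift, the noise covariance and the shifts, up to that affine map and one time scale. For $d\ge2$ and nonlinearities that flatten at infinity, this condition is necessary and sufficient.
- With one more shift per variable, of unknown target and size, the variables are identified up to order, scale and offset, and so is their causal graph. This holds for generic mechanisms on every weakly connected directed graph.
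- Identifiability fails with fewer than $d$ shifts, and it fails if the noise may depend on the state, even slightly.

To our knowledge, these are the first identifiability guarantees for a latent nonlinear diffusion from steady states alone. Section 1.1 discusses earlier work, and Section 2 defines the model. Section 3 identifies the latent state, and Section 4 identifies the dynamics and the graph. Section 5 verifies our conditions in examples, and Section 6 lists what remains open. The proofs are in the appendices.

### 1.1 Related work

For directly measured linear systems, Dettling et al. [4] characterize identifiability from one steady state given the graph, and Salehkaleybar [16] uses one intervention per strongly connected component. The closest work to ours is that of Zweig et al. [25]. They assume measured variables and known shifts, and they identify low-rank linear drifts and, as the noise vanishes, contractive two-layer drifts. Their intervention counts scale with the hidden rank, whereas ours scale with the latent dimension. Schwank and Drton [17, 18] identify nonparametric drifts from one measured steady state under restrictions on the graph. Other results use temporal information. Guan et al. [11] use marginals at several times, and Wang et al. [22] identify a nonlinearly mixed latent diffusion from its path laws under two noise covariances.

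In representation learning, Hyvärinen and Morioka [12] and Khemakhem et al. [13] use the fact that the Jacobian of $g$ cancels from density ratios. This identifies the sufficient statistics of an exponential family up to an affine map. We use the same cancellation, and most of our work goes into replacing the exponential family. For acyclic causal models, Buchholz et al. [3] treat linear Gaussian mechanisms, von Kügelgen et al. [21] and Varıcı et al. [20] treat nonparametric mechanisms under perfect interventions, and Zhang et al. [23] treat soft interventions under polynomial mixing.

Several of our tools are borrowed. Reading an elliptic equation as a pointwise linear constraint on its coefficients, given ratios of solutions, is the method of Bal and Uhlmann [2]. Sontag [19] showed that finitely many generic experiments on an analytic system are as informative as all experiments. We obtain analyticity from a Stein factor, that is, a derivative bound for the solution of a Poisson equation. We derive it from Wasserstein decay and semigroup smoothing, as in Gorham et al. [10] and Erdogdu et al. [7]. Our main estimate uses coupling by change of measure, in the spirit of Arnaudon et al. [1].

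## 2 Latent Stationary Diffusions: Preliminaries

A *model* is a triple $(b,a,g)$. Here $a$ is a positive definite $d\times d$ matrix, and $g$ is a smooth diffeomorphism from $\mathbb R^d$ onto the data manifold $\mathcal X$, which may lie in a space of much higher dimension. The drift satisfies the following condition throughout.

**Condition 1 (Linear decay with bounded regulation).** *We have $b(z)=-Az+f(z)$, where every eigenvalue of $A$ has positive real part, $f$ is $C^\infty$, and $f$ and $\nabla f$ are bounded.*

This covers linear degradation combined with sigmoidal networks or other saturating kinetics. It allows any smooth field on a given bounded set, so the system may be multistable or oscillatory.

The generator of (1.1) and its formal adjoint are

$$\mathcal A_c\phi=\langle b+c,\nabla\phi\rangle+\operatorname{tr}(a\nabla^2\phi),\qquad \mathcal A_c^*p=\operatorname{tr}(a\nabla^2p)-\operatorname{div}\big((b+c)p\big).$$

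For each $c$ there is a unique invariant density $p_c$. It is smooth and positive and solves $\mathcal A_c^*p_c=0$ (Lemma F.1).

The data are the laws $g_\#p_{c_k}$ for $k=0,\dots,K$. We take $c_0=0$, since a baseline shift can be absorbed into $f$. An *alternative explanation* is a model $(b',a',g')$ on $\mathcal X$, with shifts $c_0'=0,c_1',\dots,c_K'$, that produces the same $K+1$ laws. In terms of $h=g'^{-1}\circ g$, this means

$$h_\#p_{c_k}=p'_{c_k'}\qquad\text{for }k=0,\dots,K.\tag{2.1}$$

Two ambiguities are unavoidable. One can change the latent coordinates affinely, and one can change the unit of time by multiplying $b$, $a$ and all shifts by the same $\lambda>0$.

We compare $p_c$ with the steady state of the linear part of the system. Let $\Sigma\succ0$ solve $A\Sigma+\Sigma A^\top=2a$, and put

$$G=A\Sigma,\qquad m_c=A^{-1}c,\qquad \gamma_c=\text{the density of }\mathsf N(m_c,\Sigma).$$

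Then $G+G^\top=2a$ and $\Sigma^{-1}m_c=G^{-1}c$. If $f=0$, then $p_c=\gamma_c$.

**Notation.** Primes mark objects that belong to the alternative explanation. We write $\|\cdot\|$ for the Euclidean or operator norm, $p(\phi)=\int\phi\,p$, and $r_c=p_c/p_0$. The Jacobian of $b$ is $J$, with $J_{ij}=\partial_jb_i$. The *causal graph* has an edge $j\to i$ when $j\ne i$ and $J_{ij}\not\equiv0$. Constants $C,\kappa>0$ depend on the models and may change from line to line.

## 3 Identifying the Latent State

Our first result needs nothing beyond Condition 1. We state it and then give the two estimates on which it rests.

**Theorem 3.1 (Affine identifiability from unknown shifts).** *Fix a model and let $K\ge(3d-1)(d+2)/2$. There is a Lebesgue null set in $(\mathbb R^d)^K$, depending only on $(b,a)$, such that the following holds whenever $(c_1,\dots,c_K)$ lies outside it. For every alternative explanation, the map $h$ is affine. Moreover, there is an invertible matrix $M$ such that $c_k'=Mc_k$ for all $k$ and*

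$$g_\#p_c=g'_\#p'_{Mc}\qquad\text{for every }c\in\mathbb R^d.\tag{3.1}$$

The proof is in Appendix A. The theorem applies with probability one to shifts drawn from any joint density, including one supported in a tiny ball. No model is excluded as non-generic. By (3.1), a model that fits the observed environments also predicts every unseen linear combination of the interventions correctly.

The log ratios $\log r_{c_k}$ are observable as functions on $\mathcal X$. When $f=0$ they are affine in $z$, and identifiability follows at once. In general, $\log p_c-\log\gamma_c$ can grow linearly in $z$, which is the same order as the signal. The next result shows that this error is nevertheless insensitive to bounded changes of the point and the shift.

**Theorem 3.2 (Steady states at infinity).** *Let $\varphi_c=\log(p_c/\gamma_c)$. For every $R>0$ there is a constant $C$ such that*

$$|\varphi_c(z)-\varphi_{\tilde c}(\tilde z)|\le C\big(2+\|z-m_c\|\big)^{2/3}\qquad\text{whenever }\|z-\tilde z\|+\|c-\tilde c\|\le R.$$

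We prove this in Appendix B. Expanding $\log\gamma_c$ gives two consequences:

$$\log r_c(z)=\langle G^{-1}c,z\rangle+O\big(1+\|z\|^{2/3}\big)\qquad\text{for fixed }c,\tag{3.2}$$

$$\log\frac{p_c(z)}{p_c(\tilde z)}=\langle G^{-1}c,z-\tilde z\rangle+O\big(1+\|c\|^{2/3}\big)\qquad\text{for }z,\tilde z\text{ in a bounded set}.\tag{3.3}$$

By (3.2), the data reveal every linear relation among the unknown shifts. By (3.3), a large shift reveals a linear function of the latent state. The observed shifts need not be large, so we must also pass from small shifts to large ones.

**Theorem 3.3 (Analytic dependence on the shift).** *For every $z\in\mathbb R^d$ and every multi-index $\alpha$, the function $c\mapsto\partial_z^\alpha p_c(z)$ is real analytic on $\mathbb R^d$.*

The proof is in Appendix C. To see how the theorem is used, insert $h_\#p_c$ into the stationary equation of an alternative explanation, and evaluate the residual at one point. As a function of $c$, this residual lies in a space of analytic functions of dimension $O(d^2)$. That space is the same for all alternative explanations. A residual that vanishes at $K$ generic shifts therefore vanishes at every shift.

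## 4 Identifying the Dynamics and the Causal Graph

Knowing the latent state does not yet determine the dynamics. Define the *circulation* of the drift by

$$\omega(z)=J(z)G^\top-GJ(z)^\top.$$

Since $AG^\top=A\Sigma A^\top$ is symmetric, the linear part of $b$ cancels, and $\omega$ is linear in $f$. The circulation vanishes identically exactly when $G^{-1}b$ is a gradient.

**Condition 2 (Inseparable circulation).** *There is no decomposition $\mathbb R^d=F_1\oplus F_2$ into nonzero subspaces such that*

$$\omega(u+v)=\omega(u)+\omega(v)-\omega(0)\qquad\text{for all }u\in F_1,\ v\in F_2.$$

Some condition of this kind is needed. If a system consists of two independent parts, one part can be sped up without changing the family of steady states.

**Theorem 4.1 (Identifiability of the dynamics).** *In the setting of Theorem 3.1, suppose that the true model satisfies Condition 2. For any alternative explanation, write $h(z)=Hz+h(0)$. Then there is a $\lambda>0$ such that*

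$$b'(h(z))=\lambda Hb(z),\qquad a'=\lambda HaH^\top,\qquad M=\lambda H.$$

Thus only the two unavoidable ambiguities remain. The alternative explanation is not assumed to satisfy Condition 2. The proof, in Appendix D, applies the commutator of the two stationary operators to their common solution and lets the shift grow.

Single-node interventions then fix the coordinate axes.

**Corollary 4.2 (Identifiability of the causal graph).** *In the setting of Theorem 4.1, add $d$ environments whose shifts are arbitrary nonzero multiples of the coordinate vectors $e_1,\dots,e_d$. Suppose that an alternative explanation also reproduces these environments with single-node shifts, of any targets and sizes. Then $H$ is a permutation matrix times a diagonal matrix, and that permutation is an isomorphism of the two causal graphs.*

### 4.1 Sufficient conditions for inseparable circulation

Two criteria make Condition 2 easy to check. They are proved in Appendix E, together with the remaining propositions.

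**Proposition 4.3 (Criteria for inseparability).** *Condition 2 holds in each of the following cases.*

1. *We have $\omega\not\equiv0$, and $\omega(z)\to0$ as $\|z\|\to\infty$.*
2. *The only matrices $\Pi$ for which $\nabla^2\omega_{ij}(z)\,\Pi$ is symmetric for all $i,j,z$ are the multiples of $I$.*

### 4.2 Obstructions to identifiability

Many diffusions share a given invariant law [15]. The next result shows that, in some cases, this freedom persists across a whole family of shifts. Its second part is an instance of the mirror Langevin diffusion [24].

**Proposition 4.4 (Non-identifiability).**

1. *Let $d\ge2$ and $\omega\equiv0$, as is the case for every linear drift. Then the conclusion of Theorem 4.1 fails for every collection of shifts.*
2. *Let $b(z)=-z$ and $a=I$. Suppose that an alternative explanation may use a state-dependent covariance with $\sup_y\|a'(y)-I\|\le\epsilon$, for some $\epsilon>0$. Then there is one with $h$ not affine and $h_\#p_c=p'_c$ for all $c$.*
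3. *Let $b(z)=-z$ and $a=I$. If the shifts do not span $\mathbb R^d$, there is an alternative explanation with $h$ not affine.*

Suppose that $d\ge2$ and $\nabla f(z)\to0$ as $\|z\|\to\infty$. Theorem 4.1 and the first parts of Propositions 4.3 and 4.4 then give an exact dichotomy: *the dynamics are identifiable if and only if $G^{-1}b$ is not a gradient.*

## 5 Applications to Systems with Feedback

### 5.1 A latent oscillator

Let $d=2$, $a=I$ and $z^\perp=(-z_2,z_1)$, and consider

$$b(z)=-z+\frac{\mu z+\nu z^\perp}{1+\|z\|^2},\qquad\mu>1,\quad\nu\ne0.$$

The noiseless system has a limit cycle of radius $\sqrt{\mu-1}$. The unperturbed steady state is proportional to $(1+\|z\|^2)^{\mu/2}e^{-\|z\|^2/2}$, so it carries no information about the rotation $\nu$.

Here $G=I$, $\omega_{21}(0)=2\nu$, and $\omega$ vanishes at infinity. Proposition 4.3 and Theorem 4.1 therefore apply. The baseline and ten generic unknown shifts determine the oscillator, through any observation map, up to affine coordinates and the unit of time.

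### 5.2 Sparse networks and neural drifts

Condition 2 is compatible with sparsity, and it holds for typical two-layer networks with more than $d$ hidden units.

**Proposition 5.1 (Generic mechanisms).** *Let $d\ge2$, and fix $A$ and $a$.*

1. *Let $\mathcal G$ be a weakly connected directed graph on $d$ nodes. Let $\mathcal F$ be the space of all $f$ allowed by Condition 1 in which each $f_i$ depends only on $z_i$ and the parents of $i$. Condition 2 holds on a subset of $\mathcal F$ that is open and dense for $C^3$ convergence on compact sets.*
2. *Let $f(z)=\sum_{l=1}^nu_l\tanh(\langle w_l,z\rangle+\beta_l)$ with $n\ge d+1$. Condition 2 holds for almost every choice of the weights.*

The graph in the first part may contain any number of cycles, including cycles of length two. When $A$ also respects $\mathcal G$, Corollary 4.2 recovers a sparse cyclic network among variables that were never measured.

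## 6 Conclusion

We showed that finitely many steady states under unknown shifts identify the state of a latent nonlinear diffusion. Under a condition on the circulation they also identify its dynamics, and with single-node shifts they identify its causal graph.

Three questions remain. First, the number of shifts needed lies between $d$ and $(3d-1)(d+2)/2$, and we do not determine it. Second, Theorem 4.1 does not decide the case of a nonzero but separable circulation, which includes purely additive networks. Theorem 3.1 still applies there. Third, our guarantees concern exact distributions. Because the proof uses tail behavior and analytic continuation, it gives no finite-sample rate.

## A Proof of Theorem 3.1: Affine identifiability from unknown shifts

**Step 0: The null set.** Let $s_0=\nabla\log p_0$. For a smooth function $r$, the product rule and $\mathcal A_0^*p_0=0$ give

$$\frac{\mathcal A_c^*(p_0r)}{p_0}=\operatorname{tr}(a\nabla^2r)+\langle2as_0-b,\nabla r\rangle-\langle c,\nabla r+rs_0\rangle.\tag{A.1}$$

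For $z\in\mathbb R^d$, let $\mathcal H_z$ be the span of the following functions of $c$, where $c^j$ is the $j$-th coordinate of $c$:

$$\partial_i\partial_jr_c(z),\qquad\partial_ir_c(z),\qquad c^j\partial_ir_c(z),\qquad c^jr_c(z).$$

There are $d(d+1)/2+d+d^2+d=d(3d+5)/2$ of them. They satisfy a nontrivial linear relation, because (A.1) vanishes for $r=r_c$. Hence $n=\dim\mathcal H_z\le(3d-1)(d+2)/2\le K$.

Let $\phi_1,\dots,\phi_n$ be a basis of $\mathcal H_z$. By linear independence, $\det[\phi_i(c_k)]_{i,k\le n}$ is not identically zero. By Theorem 3.3 it is analytic, so it is nonzero almost everywhere. Take the union of the exceptional sets over $z\in\mathbb Q^d$, and note that $K\ge d$. For almost every $(c_1,\dots,c_K)$ we then have:

- (i) the shifts span $\mathbb R^d$;
- (ii) for every $z\in\mathbb Q^d$, an element of $\mathcal H_z$ that vanishes at $c_1,\dots,c_K$ vanishes identically.

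Both properties involve only $(b,a)$. Fix such shifts and any alternative explanation.

**Step 1: The shifts are linearly related.** Jacobians cancel in density ratios, so (2.1) gives $r_{c_k}(z)=r'_{c_k'}(y)$ for $y=h(z)$. By (i) and (3.2), applied to both models,

$$\kappa\|z\|\le\max_k|\langle G^{-1}c_k,z\rangle|\le C(1+\|y\|)+C\|z\|^{2/3}.$$

Hence $\|z\|\le C(1+\|y\|)$.

Suppose that $\sum_k\theta_kc_k=0$. Applying (3.2) to $\sum_k\theta_k\log r_{c_k}(z)=\sum_k\theta_k\log r'_{c_k'}(y)$ yields

$$\Big\langle G'^{-1}\sum_k\theta_kc_k',\,y\Big\rangle=O\big(1+\|z\|^{2/3}+\|y\|^{2/3}\big)=O\big(1+\|y\|^{2/3}\big).$$

Since $y$ ranges over $\mathbb R^d$, this forces $\sum_k\theta_kc_k'=0$. There is therefore a matrix $M$ with $c_k'=Mc_k$ for all $k$.

**Step 2: The models agree at every shift.** For $c\in\mathbb R^d$, let $q_c$ be the density of $h_\#p_c$. Since $q_0=p_0'$, we have $q_c=p_0'\cdot(r_c\circ h^{-1})$. Define the residual

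$$\mathcal E_z(c)=\frac{\mathcal A'^*_{Mc}\,q_c}{p_0'}\big(h(z)\big).$$

Apply (A.1) to the alternative model, with $r=r_c\circ h^{-1}$ and shift $Mc$. By the chain rule, $\nabla r(h(z))$ is linear in $\nabla r_c(z)$, and $\nabla^2r(h(z))$ is linear in $(\nabla r_c(z),\nabla^2r_c(z))$. The coefficients do not depend on $c$. Thus $\mathcal E_z\in\mathcal H_z$.

By (2.1), $\mathcal E_z(c_k)=0$ for every $k$. By (ii), $\mathcal E_z\equiv0$ for rational $z$, and then for all $z$ by continuity. So $q_c$ is a smooth probability density with $\mathcal A'^*_{Mc}q_c=0$. Lemma F.1 gives $q_c=p'_{Mc}$, which is (3.1).

**Step 3: The map $h$ is affine.** For all $c$ and $z$, we now have

$$\log\frac{p_c(z)}{p_c(0)}=\log\frac{p'_{Mc}(h(z))}{p'_{Mc}(h(0))}+\log\frac{|\det\nabla h(z)|}{|\det\nabla h(0)|}.$$

Put $c=te$, divide by $t$, and let $t\to\infty$. By (3.3), applied to both models,

$$\langle G^{-1}e,z\rangle=\langle G'^{-1}Me,\,h(z)-h(0)\rangle\qquad\text{for all }e,z\in\mathbb R^d.\tag{A.2}$$

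Equivalently, $G^{-\top}z=M^\top G'^{-\top}(h(z)-h(0))$. The left side takes every value in $\mathbb R^d$, so $M$ is invertible and $h$ is affine. ∎

## B Proof of Theorem 3.2: Steady states at infinity

Write $m=m_c$ and $L=2+\|z-m\|$. Constants depend only on the model and on $R$.

**Step 1: A linear bound.** We first show that

$$|\varphi_c(z)|\le CL\qquad\text{for all }z,c.\tag{B.1}$$

Let $\rho$ be the coupling distance in Lemma F.1. On the ball $B(z,\rho+3)$, the positive function $p_c$ solves

$$\operatorname{tr}(a\nabla^2p_c)-\langle b+c,\nabla p_c\rangle-(\operatorname{div}b)\,p_c=0,$$

with $\|b+c\|\le CL$ and $|\operatorname{div}b|\le C$. After space is dilated by the factor $L$, all coefficients are bounded by $C$. Harnack's inequality [9, Cor. 8.21] then bounds the oscillation of $\log p_c$ by $C$ on every ball of radius $1/L$ centered in $B(z,\rho+1)$. Chaining $O(L)$ such balls bounds its oscillation on $B(z,\rho+1)$ by $CL$.

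The oscillation of $\log\gamma_c$ on $B(z,2\rho+1)$ is also at most $CL$. The coupling gives

$$\int_{B(z,1)}\gamma_c\le\int_{B(z,\rho+1)}p_c\le\int_{B(z,2\rho+1)}\gamma_c,$$

and (B.1) follows.

**Step 2: A Feynman–Kac formula.** Let $\ell_c(y)=\nabla\log\gamma_c(y)=\Sigma^{-1}(m-y)$, so that $b+c=G\ell_c+f$. Put $\psi_c=e^{\varphi_c}$. Expanding $\mathcal A_c^*(\gamma_c\psi_c)=0$ and using $2a-G=G^\top$, we get

$$\operatorname{tr}(a\nabla^2\psi_c)+\langle\beta_c,\nabla\psi_c\rangle=V_c\psi_c,\qquad\beta_c=G^\top\ell_c-f,\qquad V_c=\langle f,\ell_c\rangle+\operatorname{div}f.$$

Note that $|V_c(y)|\le C(1+\|y-m\|)$ and $|V_c-V_{\tilde c}|\le C$.

Let $dY_t=\beta_c(Y_t)\,dt+\sqrt{2a}\,dB_t$ with $Y_0=z$. The linear part of $\beta_c$ is $-\Sigma A^\top\Sigma^{-1}(y-m)$, and $\Sigma A^\top\Sigma^{-1}$ has the same eigenvalues as $A$. Variation of constants gives

$$\|Y_t-m\|\le C\big(1+Le^{-\kappa t}\big)+\|O_t\|,\tag{B.2}$$

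where $O$ is a continuous centered Gaussian process whose covariance is bounded uniformly in $t$.

Set $\tau=1+\kappa^{-1}\log L$ and

$$W=\psi_c(Y_\tau)\exp\Big(-\int_0^\tau V_c(Y_t)\,dt\Big).$$

By Itô's formula, $W$ is the terminal value of a local martingale started at $\psi_c(z)$. By (B.1) and (B.2), this local martingale is dominated by $\exp\big(C\tau(L+\sup_{t\le\tau}\|O_t\|)\big)$, which is integrable. Hence $\mathbb EW=\psi_c(z)$.

**Step 3: An entropy bound.** By (B.1) and (B.2),

$$|\log W|\le C\Big(L+\|O_\tau\|+\int_0^\tau\|O_t\|\,dt\Big).$$

Jensen's inequality in $t$ and Gaussian moment bounds give $\mathbb EW^2\le e^{C(L+\tau^2)}\le e^{CL}$. Also $\mathbb EW\ge e^{-CL}$, by (B.1). The probability measure $d\mathsf Q=W\,d\mathsf P/\mathbb EW$ therefore satisfies

$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le\log\frac{\mathbb EW^2}{(\mathbb EW)^2}\le CL.$$

If a random variable $N$ satisfies $\mathbb Ee^{N^2/v}\le2$, the variational formula for relative entropy gives $\mathbb E_{\mathsf Q}N^2\le v(CL+\log2)$. Hence

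$$\mathbb E_{\mathsf Q}|N|\le C\sqrt{vL}.\tag{B.3}$$

**Step 4: Changing the point and the shift.** Let $\epsilon=L^{-1/3}$ and

$$\tilde Y_t=Y_t+(1-t/\epsilon)_+(\tilde z-z).$$

Then $\tilde Y_0=\tilde z$, and $\tilde Y_t=Y_t$ for $t\ge\epsilon$. Moreover,

$$d\tilde Y_t=\beta_{\tilde c}(\tilde Y_t)\,dt+\sqrt{2a}\,(dB_t+u_t\,dt)$$

for an adapted process with $\|u_t\|\le C(1+\epsilon^{-1}\mathbf 1_{t\le\epsilon})$. In particular,

$$\int_0^\tau\|u_t\|^2dt\le C(\tau+\epsilon^{-1})\le CL^{1/3}.$$

Put $N=\int_0^\tau\langle u_t,dB_t\rangle$. Since the last bound is deterministic, $N$ satisfies the hypothesis of (B.3) with $v=CL^{1/3}$.

The argument of Step 2 applies to $(\tilde z,\tilde c)$ with the same horizon $\tau$. Together with Girsanov's theorem, it gives $\psi_{\tilde c}(\tilde z)=\mathbb E[We^\Delta]$, where

$$\Delta=\varphi_{\tilde c}(Y_\tau)-\varphi_c(Y_\tau)-\int_0^\tau\big(V_{\tilde c}(\tilde Y_t)-V_c(Y_t)\big)dt-N-\frac12\int_0^\tau\|u_t\|^2dt.$$

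We bound the first two terms by (B.1) and (B.2), using $Le^{-\kappa\tau}\le1$. The difference of the potentials is at most $C(L+\|O_t\|)$ on $[0,\epsilon]$ and at most $C$ afterwards. Therefore

$$|\Delta|\le C\Big(\tau+\epsilon L+L^{1/3}+\|O_\tau\|+\int_0^\epsilon\|O_t\|\,dt\Big)+|N|.$$

By (B.3), $\mathbb E_{\mathsf Q}\|O_t\|\le C\sqrt L$ and $\mathbb E_{\mathsf Q}|N|\le CL^{2/3}$. Jensen's inequality now gives

$$\varphi_{\tilde c}(\tilde z)-\varphi_c(z)=\log\mathbb E_{\mathsf Q}e^\Delta\ge-\mathbb E_{\mathsf Q}|\Delta|\ge-CL^{2/3}.$$

Exchanging $(z,c)$ and $(\tilde z,\tilde c)$ changes $L$ by a bounded factor and gives the matching upper bound. ∎

## C Proof of Theorem 3.3: Analytic dependence on the shift

**Step 1: A Stein factor.** Fix $c$, and let $P_t$ be the semigroup of (1.1). Let $\phi$ be bounded and continuous. The drift has a bounded Jacobian and the noise is constant and nondegenerate. The Bismut–Elworthy–Li formula [6] therefore gives

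$$\|\nabla P_t\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty\qquad\text{for }t\le1.$$

For $t\ge1$, write $P_t\phi=P_{t-1}P_1\phi$ and apply the Wasserstein decay (F.1) to the Lipschitz function $P_1\phi$. This gives $\|\nabla P_t\phi\|_\infty\le Ce^{-\kappa t}\|\phi\|_\infty$. The operators

$$S_i\phi=\int_0^\infty\partial_iP_t\phi\,dt$$

thus act on bounded continuous functions with norm at most some $\zeta<\infty$. Up to sign, $(S_i\phi)_i$ is the gradient of the solution of the Poisson equation for $\phi$.

**Step 2: A power series.** Let $Z$ be the stationary diffusion with shift $c+\delta$. The function $P_t\phi$ is smooth for $t>0$ and solves $\partial_tP_t\phi=\mathcal A_cP_t\phi$. Apply Itô's formula to $P_{T-s}\phi(Z_s)$ on $[0,T-\epsilon]$, take expectations, and let $\epsilon\to0$. This gives

$$p_{c+\delta}(\phi)-p_{c+\delta}(P_T\phi)=\int_0^Tp_{c+\delta}\big(\langle\delta,\nabla P_t\phi\rangle\big)\,dt.$$

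Letting $T\to\infty$, we obtain $p_{c+\delta}(\phi)=p_c(\phi)+p_{c+\delta}(S_\delta\phi)$, where $S_\delta=\sum_i\delta_iS_i$.

For $\delta\in\mathbb C^d$ with $\sum_i|\delta_i|<1/(2\zeta)$, define

$$\mu_\delta(\phi)=\sum_{n\ge0}p_c(S_\delta^n\phi).$$

This is holomorphic in $\delta$ and bounded by $2\|\phi\|_\infty$. Iterating the previous identity shows that $\mu_\delta=p_{c+\delta}$ for real $\delta$.

**Step 3: Pointwise values.** For $\phi\in C_c^\infty$, the holomorphic function $\delta\mapsto\mu_\delta(\mathcal A_{c+\delta}\phi)$ vanishes for real $\delta$, and hence identically. So, in the sense of distributions,

$$\operatorname{tr}(a\nabla^2\mu_\delta)=\operatorname{div}\big((b+c+\delta)\mu_\delta\big).$$

The distributions $\mu_\delta$ are uniformly bounded in the Sobolev space $H^{-d}$. By interior elliptic estimates, this equation turns a uniform bound in $H^s_{\rm loc}$ into one in $H^{s+1}_{\rm loc}$. Hence the $\mu_\delta$ are smooth, and each derivative is locally bounded uniformly in $\delta$.

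For a mollifier $\chi_\epsilon$, the function $\delta\mapsto\partial^\alpha(\mu_\delta*\chi_\epsilon)(z)$ is holomorphic. As $\epsilon\to0$, it converges uniformly to $\partial^\alpha\mu_\delta(z)$, which is therefore holomorphic too. ∎

## D Proof of Theorem 4.1: Identifiability of the dynamics

By Theorem 3.1, $h$ is affine. Affine changes of coordinates preserve Condition 1, so we may write the alternative explanation in the true coordinates and assume that $h$ is the identity. Then (A.2) gives $M=G'G^{-1}$. We must show that $(b',a',M)=\lambda(b,a,I)$.

**Step 1: Limits of derivatives.** Fix $\xi\in\mathbb R^d$. For $t>0$, put

$$c=tG\xi,\qquad c'=tG'\xi,\qquad p=p_c=p'_{c'},\qquad u_t=t^{-1}\log\big(p/p(0)\big).$$

By (3.3), $u_t(z)\to\langle\xi,z\rangle$ locally uniformly as $t\to\infty$. The stationary equation reads

$$\langle\nabla u_t,a\nabla u_t\rangle=\langle G\xi+t^{-1}b,\nabla u_t\rangle-t^{-1}\operatorname{tr}(a\nabla^2u_t)+t^{-2}\operatorname{div}b.$$

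The right side converges in distributions to $\langle G\xi,\xi\rangle=\langle\xi,a\xi\rangle$. Hence the nonnegative function $\langle\nabla u_t-\xi,a(\nabla u_t-\xi)\rangle$ tends to zero in distributions, so $\nabla u_t\to\xi$ in $L^2_{\rm loc}$. It follows that, in distributions,

$$\frac{\nabla p}{tp}\to\xi,\qquad\frac{\nabla^2p}{t^2p}=t^{-1}\nabla^2u_t+\nabla u_t\nabla u_t^\top\to\xi\xi^\top.\tag{D.1}$$

**Step 2: The commutator.** Write $\mathcal A_c^*=\mathsf D-\mathsf X$, where $\mathsf D=\operatorname{tr}(a\nabla^2)$ and $\mathsf X=\langle b+c,\nabla\rangle+\operatorname{div}b$. Likewise write $\mathcal A'^*_{c'}=\mathsf D'-\mathsf X'$. Both operators annihilate $p$, and $\mathsf D$ commutes with $\mathsf D'$. Therefore

$$\big([\mathsf D',\mathsf X]-[\mathsf D,\mathsf X']+[\mathsf X,\mathsf X']\big)p=0.$$

Up to operators of order at most one that do not depend on $t$,

$$[\mathsf D',\mathsf X]=2\operatorname{tr}(Ja'\nabla^2),\qquad[\mathsf D,\mathsf X']=2\operatorname{tr}(J'a\nabla^2).$$

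Up to multiplication by a function that is locally $O(t)$,

$$[\mathsf X,\mathsf X']=\big\langle J'(b+c)-J(b'+c'),\nabla\big\rangle.$$

Divide by $t^2p$ and use (D.1) to get

$$2\xi^\top Ja'\xi-2\xi^\top J'a\xi+\xi^\top J'G\xi-\xi^\top JG'\xi=0.$$

Introduce the directional derivatives $\partial_\xi=\langle G^\top\xi,\nabla\rangle$ and $\partial_\xi'=\langle G'^\top\xi,\nabla\rangle$, and write $b_\xi=\langle\xi,b\rangle$. Since $2a-G=G^\top$ and $2a'-G'=G'^\top$, the last identity becomes

$$\partial_\xi b_\xi'=\partial_\xi'b_\xi\qquad\text{for every }\xi.\tag{D.2}$$

**Step 3: Eliminating $b'$.** We use the Saint-Venant compatibility computation from elasticity. Polarizing (D.2) gives

$$\partial_\xi b_\eta'+\partial_\eta b_\xi'=\partial_\xi'b_\eta+\partial_\eta'b_\xi.$$

Apply $\partial_\eta^2$ to (D.2) for $\xi$, add $\partial_\xi^2$ applied to (D.2) for $\eta$, and subtract $\partial_\xi\partial_\eta$ applied to the polarized identity. The terms in $b'$ cancel. Since $\partial_\eta b_\xi-\partial_\xi b_\eta=\xi^\top\omega\eta$, what remains is

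$$\big(\partial_\eta\partial_\xi'-\partial_\xi\partial_\eta'\big)\,\xi^\top\omega\eta=0\qquad\text{for all }\xi,\eta.$$

The function $\omega$ is bounded, so it has a distributional Fourier transform $\hat\omega$. In the frequency variable $w$, we obtain

$$\big(\langle\eta,Gw\rangle\langle\xi,G'w\rangle-\langle\xi,Gw\rangle\langle\eta,G'w\rangle\big)\,\xi^\top\hat\omega\,\eta=0.$$

Suppose that $Gw_0$ and $G'w_0$ are linearly independent. The first factor is then nonzero at $w_0$ for an open dense set of pairs $(\xi,\eta)$. Choose finitely many such pairs whose products $\xi\eta^\top$ span all matrices. They show that $\hat\omega$ vanishes near $w_0$. Thus every nonzero point in the support of $\hat\omega$ is a real eigenvector of $G^{-1}G'$.

**Step 4: $G'$ is a multiple of $G$.** Suppose not. Then there is a decomposition $\mathbb R^d=E_1\oplus E_2$ into nonzero subspaces with $\operatorname{supp}\hat\omega\subset E_1\cup E_2$. Indeed, take $E_1$ to be one real eigenspace and $E_2$ a complement containing the others. If there is no real eigenvalue, any decomposition works.

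Fix $u\in E_1^\perp$ and $v\in E_2^\perp$. Let $\chi$ be a Schwartz function on $\mathbb R$ whose Fourier transform equals $1$ near $0$. Define

$$T_u\phi=\int\epsilon\chi(\epsilon s)\,\phi(\cdot-su)\,ds,\qquad\delta_u\phi=\phi(\cdot+u)-\phi.$$

The Fourier multiplier of $(I-T_u)(I-T_v)$ vanishes on a neighborhood of $E_1\cup E_2$. Hence $\omega=(T_u+T_v-T_uT_v)\omega$.

These operators commute, and they are bounded on $L^\infty$ uniformly in $\epsilon$. The norms of $\delta_uT_u$ and $\delta_vT_v$ are at most $\int|\chi(s+\epsilon)-\chi(s)|\,ds=O(\epsilon)$. Letting $\epsilon\to0$ gives $\delta_u\delta_v\omega=0$. Evaluated at the origin, this contradicts Condition 2 for the decomposition $\mathbb R^d=E_1^\perp\oplus E_2^\perp$.

So $G'=\lambda G$ and $M=\lambda I$. Taking symmetric parts gives $a'=\lambda a$, and hence $\lambda>0$.

**Step 5: The drift.** The coupling in Lemma F.1 shows that, for $\xi\ne0$,

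$$\lim_{x\to\infty}x^{-2}\log p_0\{z:\langle\xi,z\rangle>x\}=-\frac1{2\xi^\top\Sigma\xi}.$$

Since $p_0=p_0'$, we get $\Sigma'=\Sigma$, and so $A'=G'\Sigma^{-1}=\lambda A$. The field $v=b'-\lambda b$ is therefore bounded.

By (D.2), $\partial_\xi v_\xi=0$ for all $\xi$. The trilinear form $\partial_\theta\partial_\xi v_\eta$ is thus symmetric in $(\theta,\xi)$ and antisymmetric in $(\xi,\eta)$, which forces it to vanish. So $v$ is affine and bounded, hence constant. Finally, $p_0(b)=p_0(b')=0$ by Lemma F.1, and so $v=0$. ∎

**Proof of Corollary 4.2.** Suppose that an added environment has true shift $c$ and alternative shift $c'$. By (3.1), $p'_{c'}=p'_{Mc}$. By Lemma F.1, a steady state determines its shift, so $c'=Mc=\lambda Hc$. Each $He_j$ is therefore a multiple of a coordinate vector. Since $H$ is invertible, it is a permutation matrix times a diagonal matrix. The identity $J'(h(z))=\lambda HJ(z)H^{-1}$ then matches the edges of the two graphs. ∎

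## E Proofs of the Criteria and Examples

**Proof of Proposition 4.3.** Suppose that Condition 2 fails for a decomposition $F_1\oplus F_2$.

In the first case, letting $v\to\infty$ in $F_2$ gives $\omega(u)=\omega(0)$ for all $u\in F_1$. Letting $u\to\infty$ then shows that $\omega=0$ on $F_1$. By symmetry $\omega=0$ on $F_2$. Hence $\omega\equiv0$, a contradiction.

In the second case, $u^\top\nabla^2\omega_{ij}(z)v=0$ for all $u\in F_1$, $v\in F_2$ and $z$. Let $\Pi$ be the projection onto $F_1$ along $F_2$. Then $\nabla^2\omega_{ij}\,\Pi=\Pi^\top\nabla^2\omega_{ij}\,\Pi$ is symmetric, although $\Pi$ is not a multiple of $I$. ∎

**Proof of Proposition 4.4.**

*Part 1.* If $\omega\equiv0$, then $G^{-1}J$ is symmetric. So $b=-G\nabla U$ for a function $U$ with $\nabla U=\Sigma^{-1}z-G^{-1}f$.

Take any $G'$ whose symmetric part $a'$ is positive definite, and set $b'=-G'\nabla U$. The matrix $A'=G'\Sigma^{-1}$ satisfies $A'\Sigma+\Sigma A'^\top=2a'$, so Condition 1 holds for $b'$.

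For $q\propto\exp(-U+\langle\theta,z\rangle)$, we have

$$\operatorname{div}\big((b'+G'\theta)q\big)=\operatorname{div}(G'\nabla q)=\operatorname{tr}(a'\nabla^2q).$$

Hence $p'_{G'\theta}=q$, and in the same way $p_{G\theta}=q$. This gives an alternative explanation with $h$ the identity and $M=G'G^{-1}$. For $d\ge2$, we can choose $G'$ not proportional to $G$.

*Part 2.* Let $\Phi(z)=\|z\|^2/2+\chi(z)$, where $\chi\in C_c^\infty$ is nonzero and $\|\nabla^2\chi\|\le\min(\epsilon,1/2)$. Then $h=\nabla\Phi$ is a diffeomorphism and is not affine. The diffusion with generator

$$\phi\mapsto p_c^{-1}\operatorname{div}\big(p_c(\nabla^2\Phi)^{-1}\nabla\phi\big)$$

has invariant density $p_c$. This generator sends $h_i$ to $\partial_i\log p_c=-z_i+c^i$. In the coordinates $y=h(z)$, the diffusion therefore has drift $-h^{-1}(y)+c$ and covariance coefficient $a'(y)=\nabla^2\Phi(h^{-1}(y))$. The drift $-h^{-1}$ satisfies Condition 1, because $h$ is the identity outside a compact set.

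*Part 3.* After a rotation, all shifts are orthogonal to $e_1$. Let $h(z)=(\vartheta(z_1),z_2,\dots,z_d)$, where $\vartheta$ is a diffeomorphism of $\mathbb R$ that equals the identity outside a compact set but not everywhere. Let $q$ be the density of $\vartheta_\#\mathsf N(0,1)$. The drift

$$b'(y)=\big(\partial_1\log q(y_1),-y_2,\dots,-y_d\big)$$

satisfies Condition 1. With $a'=I$ and the same shifts, it satisfies (2.1). ∎

**Proof of Proposition 5.1.** We verify the second criterion of Proposition 4.3. First consider any sum $f=\sum_lu_l\,\sigma(\langle w_l,z\rangle+\beta_l)$ for which the functions $\sigma^{(3)}(\langle w_l,z\rangle+\beta_l)$ are linearly independent. Then

$$\nabla^2\omega_{ij}(z)=\sum_l\sigma^{(3)}(\langle w_l,z\rangle+\beta_l)\,\big(u_l(Gw_l)^\top-Gw_lu_l^\top\big)_{ij}\,w_lw_l^\top.$$

Let $\Pi$ be as in the criterion. Whenever $u_l$ and $Gw_l$ are linearly independent, the matrix $w_lw_l^\top\Pi$ must be symmetric. This means that $w_l$ is an eigenvector of $\Pi^\top$.

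*Part 2.* For almost all weights, any $d$ of the $w_l$ are linearly independent, and so is each pair $u_l,Gw_l$. The functions $\tanh^{(3)}(\langle w_l,z\rangle+\beta_l)$ are then linearly independent. Indeed, along a line orthogonal to $w_l$ and to no other weight vector, the $l$-th function is constant and the others tend to zero. So $\Pi^\top$ has $d+1$ eigenvectors in general position, and it is a multiple of $I$.

*Part 1.* For each edge $j\to i$, choose three pairwise non-parallel vectors $w\in\operatorname{span}(e_i,e_j)$ with $Gw$ not parallel to $e_i$. Make all the chosen vectors distinct up to sign. Let $f^\circ\in\mathcal F$ be the sum of the corresponding terms $e_i\sin\langle w,z\rangle$.

For $f^\circ$, the matrix $\Pi^\top$ has three pairwise non-parallel eigenvectors in the plane of each edge, so it is scalar on that plane. Weak connectivity makes it scalar on $\mathbb R^d$. Thus $f^\circ$ satisfies the criterion.

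The criterion says that a linear system in the traceless part of $\Pi$ has rank $d^2-1$, that is, some minor of that size is nonzero. Each such minor is a homogeneous polynomial in finitely many values of third derivatives of $f$. The criterion therefore defines an open set.

Finally, take a minor that is nonzero at $f^\circ$, and any $f\in\mathcal F$. Its value at $f+\epsilon f^\circ$ is a polynomial in $\epsilon$ with nonzero leading coefficient. So the criterion holds for all but finitely many $\epsilon$, which proves density. ∎

## F Auxiliary Lemma

**Lemma F.1 (Basic properties of the steady states).** *Under Condition 1, there are constants $C,\kappa,\rho$ such that the following hold for every $c$.*

1. *The semigroup of (1.1) satisfies*
$$W_1(\delta_xP_t,\delta_yP_t)\le Ce^{-\kappa t}\|x-y\|,\tag{F.1}$$
*where $W_1$ is the Wasserstein distance. From every starting point, the law of $Z_t$ converges to the unique invariant law.*
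2. *This law has a smooth positive density $p_c$, which is the only smooth probability density that solves $\mathcal A_c^*p=0$.*
3. *There is a coupling $(Z,Z^\circ)$ of $p_c$ and $\gamma_c$ with $\|Z-Z^\circ\|\le\rho$ almost surely. Moreover, $p_c(b)=-c$.*

*Proof.* We use the following result of Eberle [5, Cor. 2]; see also [10]. Suppose that a diffusion has constant nondegenerate noise and a Lipschitz drift $\beta$ with

$$\langle\beta(x)-\beta(y),x-y\rangle\le-\kappa\|x-y\|^2$$

whenever $\|x-y\|$ exceeds some fixed radius. Then (F.1) holds, with constants depending only on the noise, the Lipschitz constant, $\kappa$ and that radius.

In the coordinates $\Sigma^{-1/2}z$, the matrix $A$ becomes $\Sigma^{-1/2}G\Sigma^{-1/2}$, whose symmetric part is positive definite. Since $f$ is bounded and Lipschitz, the hypothesis holds uniformly in $c$. Existence, uniqueness and convergence follow from (F.1) by the contraction principle.

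Smoothness of $p_c$ follows from elliptic regularity, and positivity from Harnack's inequality. The martingale problem for $\mathcal A_c$ is well posed. By Echeverría's theorem [8, Thm. 4.9.17], a probability measure that annihilates $\mathcal A_c\phi$ for all $\phi\in C_c^\infty$ is then invariant. This proves the second claim.

For the third claim, run (1.1) and its version $Z^\circ$ with $f=0$ from the same point, with the same Brownian motion. Then

$$\|Z_t-Z_t^\circ\|=\Big\|\int_0^te^{-(t-s)A}f(Z_s)\,ds\Big\|\le\|f\|_\infty\int_0^\infty\|e^{-sA}\|\,ds=:\rho.$$

Any weak limit point of $(Z_t,Z_t^\circ)$ as $t\to\infty$ is the required coupling. In particular, $p_c$ has a finite mean. Taking expectations in (1.1) at stationarity gives $p_c(b)+c=0$. ∎
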